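\documentclass{svproc}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}
\mainmatter
\title{Limits of the Approximate MDS Property for Codes of Small Defect}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits of the Approximate MDS Property}
\institute{}
\maketitle

\begin{abstract}
In this paper, we ask how far the approximate MDS property of \emph{nearly all} $[n,k]_q$-codes extends to \emph{all} codes with Singleton defect at most $s$ and dual defect at most $t$. We take the rate to be bounded away from $0$ and $1$. For fixed $s,t\geq1$ and $m\geq 2$, and $q=r^m$ with $r\in[n,2n]$ a prime power, the answer is exact. Given a fixed $j\geq1$, all such codes have asymptotically the MDS number of words of weight $n-k+j$ if and only if
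\[
j\geq 2+\min\left\{(m-2)s,\ \left\lfloor \tfrac{(m-2)(t-1)}{m-1}\right\rfloor\right\}.
\]
For $2n\leq q\leq n^2$, defects below a small multiple of $n/\sqrt q$ force an approximately MDS spectrum from weight $n-k+2$ onwards. In the same range we construct codes with defects $O(n/\log q)$ whose spectrum is far from MDS, and we lower the defects to $O(n/q^{1/6})$ when $q$ is the sixth power of a prime.
\end{abstract}

\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\setcounter{equation}{0}
\section{Introduction}\label{intro}
The minimum distance of a maximum distance separable (MDS) code determines its entire weight spectrum (MacWilliams and Sloane~\cite{macw}). Ganesan~\cite{gan} showed that if $n\ll q\ll n^2$ and the rate is not too close to $0$ or $1$, then nearly all $[n,k]_q$-codes resemble MDS codes in two ways: their minimum distance is close to the Singleton bound, and their spectrum is close to the MDS spectrum from weight $n-k+5$ onwards. It is natural to try to improve this to a statement about every code, in which the first property, for the code and its dual, implies the second. We study how far such an improvement can go.

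Suppose that a code and its dual miss the Singleton bound by $s\geq1$ and $t\geq 1$. The MacWilliams identities then leave $s+t-1$ entries of the spectrum undetermined (Dodunekov and Landgev~\cite{dod}, Faldum and Willems~\cite{fal}, Meneghetti et al.~\cite{men}). For $q\gg n$, the identities and inclusion--exclusion give the MDS asymptotics at weight $n-k+j$ once $j>t$. For smaller $j$, bounding the dimension of each shortened code by its worst case, in the manner of Katsman and Tsfasman~\cite{kat}, loses a factor $q^{\min(s,t-j)}$. More is known for codes from curves (Duursma~\cite{duu}) and, by the polynomial method, for binary codes (Ashikhmin et al.~\cite{ash}).

For fixed defects and constant rate we prove that the true loss is of order $1+(q/n^2)^{\min(s,t-j)}n^{1-j}$, whenever $\mathbb F_q$ is a proper extension, of fixed degree, of a field of size between $n$ and $2n$. The upper bound comes from a double count that uses both minimum distances, and the lower bound from codes defined over the subfield. To our knowledge, neither this order nor the resulting threshold for $j$ was known for general $s$ and $t$. The same two tools treat growing defects in the range of~\cite{gan}. They also give a sharp condition on the defects under which $k+O(1)$ random coordinates, on average, determine a codeword.

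Section~\ref{main} contains the statements of our four theorems, then three lemmas, and finally the proofs of the theorems.

\setcounter{equation}{0}
\section{Approximate MDS property of codes with small defect}\label{main}
An $[n,k]_q$-code $\mathcal C$ is a $k$-dimensional subspace of $\mathbb F_q^n$, and we always take $1\leq k\leq n-1$. We write $\mathcal C^\perp$ for its dual and $A_w$ for its number of words of Hamming weight $w$. Logarithms are natural.

For integers $1\leq s\leq n-k$ and $1\leq t\leq k$, set
\[
d:=n-k+1-s,\qquad d^\perp:=k+1-t,\qquad \sigma:=\frac{s}{n-k}+\frac tk .
\]
Let $\mathcal P(s,t)$ be the set of $[n,k]_q$-codes with minimum distance at least $d$ and dual distance at least $d^\perp$. We say that these codes have \emph{defects} at most $s$ and $t$.

We write a weight $1\leq w\leq n$ as $w=n-k+j$, call $j$ its \emph{offset}, and put
\[
\nu_w:=\binom nw q^{j}.
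\]
For $j\geq1$, the number of words of weight $w$ in an MDS code is (see~\cite{macw})
\[
\lambda_w:=\binom nw(q-1)\sum_{i=0}^{j-1}(-1)^i\binom{w-1}{i}q^{j-1-i}.
\]
The two properties established for nearly all codes in~\cite{gan} are:\\
$(a1)$ The minimum distance exceeds $n-k-\frac{2n}{\log q}$.\\
$(a2)$ For all offsets $5\leq j\leq k$,
\begin{equation}\label{approx}
\lambda_w\left(1-\frac{3n}{q}\right)\leq A_w\leq\lambda_w\left(1+\frac{3n}{q}\right).
\end{equation}

Our first result says that there are no exceptions to~(\ref{approx}) among codes of sufficiently small defect.

\begin{theorem}\label{thm_all}
Let $q\geq 2n$, let $\mathcal C\in\mathcal P(s,t)$ and let $1\leq j\leq k$.\\
$(i)$ If $2qst\leq d\,d^\perp$ and $j\geq2$, then~(\ref{approx}) holds.\\
$(ii)$ If $\sigma\leq\frac12$ and $\sigma^j\leq\frac1q$, then the lower bound in~(\ref{approx}) holds.
\end{theorem}

Part $(i)$ needs $q<n^2$. Our main result shows that over larger fields even bounded defects can destroy the MDS spectrum, and it locates the weights at which this happens.

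\begin{theorem}\label{thm_exact}
Fix $\epsilon\in(0,\frac12)$ and integers $s,t\geq1$ and $m\geq2$. Let $n\to\infty$ with $\epsilon n\leq k\leq(1-\epsilon)n$ and $q=r^m$, where $r$ is a prime power and $n\leq r\leq 2n$.\\
$(i)$ For each fixed offset $j\geq1-s$,
\[
\max_{\mathcal C\in\mathcal P(s,t)}\frac{A_w}{\nu_w}=\Theta\left(1+n^{E_j}\right),\quad\text{where } E_j:=(m-2)\min(s,t-j)-j+1 .
\]
$(ii)$ For each fixed offset $j\geq1$, we have $\max_{\mathcal C\in\mathcal P(s,t)}|A_w/\lambda_w-1|\to0$ if and only if
\[
j\geq J:=2+\min\left\{(m-2)s,\ \left\lfloor\frac{(m-2)(t-1)}{m-1}\right\rfloor\right\}.
\]
\end{theorem}

For example, if $s=t=21$ then $J=2,12,15$ for $m=2,3,4$. When $m\geq3$, no constant independent of the defects can play the role of the $5$ in $(a2)$. The upper bound in $(i)$ and the sufficiency in $(ii)$ do not use the subfield: they hold whenever $q/n\to\infty$ and $q=O(n^m)$.

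Next we return to the field sizes of~\cite{gan} and let the defects grow.

\begin{theorem}\label{thm_ex}
Fix $\epsilon\in(0,\frac12)$. Let $n$ be large in terms of $\epsilon$, let $\epsilon n\leq k\leq(1-\epsilon)n$, and let $q$ be a prime power with $2n\leq q\leq n^2$.\\
$(i)$ For each offset $1\leq j\leq\frac{n}{\log q}$ there is an $[n,k]_q$-code with both defects at most $\frac{2n}{\log q}$ and with $A_w\geq\frac{1}{2q}\left(\frac e2\right)^n\lambda_w$.\\
$(ii)$ Suppose $q=p^6$ with $p$ prime. For each offset $1\leq j\leq\frac np$ there is an $[n,k]_q$-code with both defects at most $\frac{13n}{p}$ and with $A_w\geq q^{n/(3p)}\lambda_w$.
\end{theorem}

In this setting, suppose that a code and its dual both satisfy $(a1)$. Then we may take $\sigma=O(1/\log q)$, so Theorem~\ref{thm_all}$(ii)$ gives the lower bound in~(\ref{approx}) from an offset $O(\log q/\log\log q)$ onwards. By Theorem~\ref{thm_ex}$(i)$, the upper bound can fail by an exponential factor at any offset up to $n/\log q$.

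For $q=p^6$, defects at most $\epsilon n/(3q^{1/2})$ force $(a2)$, while defects at most $13n/q^{1/6}$ do not. We do not determine the correct exponent between $\frac16$ and $\frac12$. Nor do we determine the analogue of $J$ for fields with no subfield of size near $n$.

Finally, any $k$ coordinates of an MDS code determine the codeword. To state an approximate version, read the coordinates of $\mathcal C$ in uniformly random order, and let $T$ be the number read when the codeword first becomes determined.

\begin{theorem}\label{thm_info}
$(i)$ If $\sigma<1$, then for every $q$, every $\mathcal C\in\mathcal P(s,t)$ and every integer $i\geq0$,
\[
\mathbb P(T>k+i)\leq\frac{\sigma^{i+1}}{1-\sigma^2}\qquad\text{and}\qquad \mathbb ET\leq k+\frac{\sigma}{(1-\sigma)^2}.
\]
$(ii)$ If $\sigma>1$ and $q\geq n$, then some $\mathcal C\in\mathcal P(s,t)$ has
\[
\mathbb ET\geq k+(\sigma-1)\frac{k(n-k)}{n+1}-1 .
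\]
\end{theorem}

So for constant rate and $q\geq n$, the worst overhead jumps from bounded to linear as $\sigma$ crosses $1$. Part $(i)$ also applies to small fields. Algebraic geometry codes of genus $g$ have both defects at most $g$. Hence the rate $\frac12$ codes over $\mathbb F_{49}$ of Tsfasman et al.~\cite{tvz}, where $g\sim n/6$, satisfy $\mathbb ET\leq k+6+o(1)$. For comparison, linear minimum distance alone gives a threshold window of $O(\sqrt n)$ coordinates (Tillich and Z\'emor~\cite{til}). Peng et al.~\cite{peng} proved a threshold property for algebraic geometric secret sharing when $q\to\infty$ and $g=o(\sqrt q)$.

\subsection*{Preliminary Estimates}
We study the spectrum through ranks of sets of coordinates, as in Greene~\cite{gre}. Fix a generator matrix of $\mathcal C$. For $Z\subseteq\{1,\ldots,n\}$, let $\rk(Z)$ be the rank of the columns indexed by $Z$. We say that $Z$ has \emph{type} $(a,b)$ if
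\[
a=\#Z-\rk(Z)\quad\text{and}\quad b=k-\rk(Z),
\]
and we call $b$ its \emph{corank}. Such a set has size $k+a-b$, and linear algebra gives two facts:\\
$(f1)$ The words of $\mathcal C$ vanishing on $Z$ form a space of dimension $b$. Adding an index to $Z$ raises the rank exactly when the index lies in the support of this space.\\
$(f2)$ The words of $\mathcal C^\perp$ supported in $Z$ form a space of dimension $a$. Deleting an index from $Z$ preserves the rank exactly when the index lies in the support of this space.

We call $Z$ \emph{closed} if adding any index outside $Z$ raises the rank. Let $N(a,b)$ be the number of sets of type $(a,b)$, and let $\pi(a,b)$ be their proportion among all sets of size $k+a-b$ (zero if there are no such sets). Put
\[
\alpha:=\frac{s}{n-k}\cdot\frac{k}{d^\perp},\qquad \beta:=\frac tk\cdot\frac{n-k}{d},\qquad\text{so that}\quad\alpha\beta=\frac{st}{d\,d^\perp}.
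\]
We note that
\begin{equation}\label{ab_sigma}
\max(\alpha,\beta)\leq\sigma\quad\text{if }\sigma<1 .
\end{equation}
Indeed, with $x=\frac{s}{n-k}$ and $y=\frac tk$ we have $\alpha\leq\frac{x}{1-y}$ and $\sigma(1-y)-x=y(1-\sigma)\geq0$. The bound for $\beta$ is symmetric.

\begin{lemma}\label{lem_type}
Let $\mathcal C\in\mathcal P(s,t)$ and $a,b\geq1$. Then $\pi(a,b)\leq\alpha^a\beta^{b-1}$. Moreover $\pi(a,b)=0$ if $a>s$ or $b>t$.
\end{lemma}

For $s=t=1$ this is essentially the bound of~\cite{dod} on minimum weight words. Supports of subcodes were used by Didier~\cite{did} to control the rank one coordinate at a time. Here we use the supports in $\mathcal C$ and in $\mathcal C^\perp$ on the two sides of one double count.

\medskip
\emph{Proof of Lemma~\ref{lem_type}}: Let $Z$ have type $(a,b)$, where for the moment $a,b\geq0$. If $b\geq1$, the Singleton bound shows that the space in $(f1)$ has support of size at least $d+b-1$. So at least $d+b-1$ additions to $Z$ raise the rank, and at most
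\[
n-(k+a-b)-(d+b-1)=s-a
\]
additions preserve it. If $a\geq1$, then in the same way $(f2)$ shows that at least $d^\perp+a-1$ deletions preserve the rank, and at most
\[
(k+a-b)-(d^\perp+a-1)=t-b
\]
deletions lower it. These counts are non-negative, which proves the second assertion.

Now count pairs $Z\subset Z'$ with $\#Z'=\#Z+1$. Taking $Z$ of type $(a,1)$ and $Z'$ of type $(a+1,1)$ gives
\[
(d^\perp+a)N(a+1,1)\leq(s-a)N(a,1)\qquad(0\leq a<s).
\]
Taking $Z$ of type $(a,b+1)$ and $Z'$ of type $(a,b)$ gives
\[
(d+b)N(a,b+1)\leq(t-b)N(a,b)\qquad(1\leq a\leq s,\ 1\leq b<t).
\]
We divide by the binomial coefficients and use $s,d\leq n-k$ and $t,d^\perp\leq k$ to get
\begin{align*}
\pi(a+1,1)&\leq\frac{s-a}{n-k+1-a}\cdot\frac{k+a}{d^\perp+a}\,\pi(a,1)\leq\alpha\,\pi(a,1),\\
\pi(a,b+1)&\leq\frac{t-b}{k+a-b}\cdot\frac{n-k+b+1-a}{d+b}\,\pi(a,b)\leq\beta\,\pi(a,b).
\end{align*}
Starting from $\pi(0,1)\leq1$, apply the first inequality $a$ times and then the second $b-1$ times.\done

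The next lemma converts these proportions into bounds on the spectrum.

\begin{lemma}\label{lem_spec}
Let $q\geq n$, $\mathcal C\in\mathcal P(s,t)$ and $w=n-k+j$.\\
$(i)$ A closed set of size $n-w$ and corank $b$ is the exact zero set of at least $q^b(1-\frac nq)$ codewords.\\
$(ii)$ Let $I_j$ be the set of integers $a$ with $\max(1,1-j)\leq a\leq\min(s,t-j)$. Then
\begin{equation}\label{upper}
\frac{A_w}{\nu_w}\leq\ind(j\geq1)+\sum_{a\in I_j}q^a\alpha^a\beta^{a+j-1}.
\end{equation}
$(iii)$ If $j\geq1$ and $\alpha\beta<1$, then the proportion of sets of size $n-w$ that are not closed is at most $\eta_j:=\frac{n\alpha\beta^{j-1}}{1-\alpha\beta}$. Consequently
\begin{equation}\label{lower}
\frac{A_w}{\nu_w}\geq1-\frac nq-\eta_j .
\end{equation}
\end{lemma}

\emph{Proof of Lemma~\ref{lem_spec}$(i)$}: There are $q^b$ words vanishing on the set. Since the set is closed, each of the other $w$ coordinates is zero in exactly $q^{b-1}$ of them. The union bound gives the claim.\done

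\emph{Proof of Lemma~\ref{lem_spec}$(ii)$}: The zero set of a word of weight $w$ has size $k-j$ and type $(a,a+j)$ for some $a\geq0$ with $a+j\geq1$. Each such set accounts for at most $q^{a+j}$ words. Sets with $a=0$ occur only if $j\geq1$, and they contribute at most $\nu_w$. Sets with a given $a\geq1$ contribute at most $\nu_wq^a\pi(a,a+j)$, and Lemma~\ref{lem_type} applies.\done

\emph{Proof of Lemma~\ref{lem_spec}$(iii)$}: A set of size $k-j$ that is not closed arises by deleting one index from a set of size $k-j+1$ and type $(a,a+j-1)$, for some $a\geq1$. By Lemma~\ref{lem_type}, the number of non-closed sets is therefore at most
\[
(k-j+1)\binom{n}{k-j+1}\sum_{a\geq1}\alpha^a\beta^{a+j-2}=w\binom nw\frac{\alpha\beta^{j-1}}{1-\alpha\beta}\leq\eta_j\binom nw .
\]
Every set of size $k-j$ has corank at least $j$. So part $(i)$ gives $A_w\geq\nu_w(1-\eta_j)(1-\frac nq)$, and~(\ref{lower}) follows.\done

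In a Reed--Solomon code, every set of size $k-j$ with $j\geq1$ is closed and has corank $j$. Part $(i)$ thus recovers the following estimate, which is also contained in~\cite{gan}:
\begin{equation}\label{lam}
\left(1-\frac nq\right)\nu_w\leq\lambda_w\leq\nu_w\qquad(q\geq n,\ j\geq1).
\end{equation}

\subsection*{Construction of the Examples}
We now build codes in which sets of large corank are frequent. The idea is easiest to see for polynomials. Among the polynomials $f_Z=\prod_{z\in Z}(x-z)$ with $\#Z=k+a-b$ and roots in a given $n$-element subset of $\mathbb F_r$, a proportion at least $r^{-(a+b-1)}$ share their top $a+b$ coefficients. The multiples $vf_Z$ of these polynomials with $\deg v<b$ then all lie in a single space of dimension $k$. Extending scalars to $\mathbb F_q$ leaves this proportion unchanged, while each $Z$ now carries $q^b$ words.

The pigeonhole step is classical (Graham and Sloane~\cite{gra}, Justesen and H{\o}holdt~\cite{jus}, and for curves Xing and Ling~\cite{xin}). What we need in addition is to fit all the multiples into one code with both defects small.

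To allow $r<n$, we work in a function field $F$ with full constant field $\mathbb F_r$, genus $g$ and class number $h$. Given distinct rational places $P_1,\ldots,P_n$, write $\ev(f)=(f(P_1),\ldots,f(P_n))$. We use the following standard facts (Stichtenoth~\cite{sti}, Chapters 1, 2 and 5), in which $D$ is a divisor whose support avoids $P_1,\ldots,P_n$ and $L(D)$ is its Riemann--Roch space.\\
$(g1)$ If $\deg D\geq2g-1$, then $\dim L(D)=\deg D+1-g$.\\
$(g2)$ If $f\in L(D)$ is non-zero, then $\ev(f)$ has weight at least $n-\deg D$. Every non-zero vector orthogonal to $\ev(L(D))$ has weight at least $\deg D-2g+2$.\\
$(g3)$ There are $h$ divisor classes of each degree, and $h\leq(1+\sqrt r)^{2g}$.

\begin{lemma}\label{lem_con}
Suppose $F$ has at least $n+1$ rational places, and let $q\geq n$ be a power of $r$. Let $a,b\geq\max(g,1)$ be integers with $a+g\leq n-k$ and $b+g\leq k$, and put $w=n-k+b-a$. Then there is an $[n,k]_q$-code in $\mathcal P(a+g,b+g)$ having a non-empty family $\mathcal Z$ of closed sets of size $n-w$ and corank at least $b$, with
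\[
\#\mathcal Z\geq\binom nw\frac{1}{h\,r^{a+b-1}} .
\]
In particular, this code satisfies
\begin{equation}\label{con}
A_w\geq\left(1-\frac nq\right)q^b\,\#\mathcal Z\geq\left(1-\frac nq\right)\frac{q^a}{h\,r^{a+b-1}}\,\nu_w .
\end{equation}
\end{lemma}

\emph{Proof of Lemma~\ref{lem_con}}: Let $P_1,\ldots,P_n,Q$ be distinct rational places, and identify a set $Z$ with the divisor $\sum_{i\in Z}P_i$. By $(g3)$, some divisor class contains at least $\binom nw/h$ sets of size $n-w=k+a-b$. By weak approximation, this class contains a divisor $G$ whose support avoids $P_1,\ldots,P_n,Q$. For each set $Z$ in the class, let $f_Z$ be the function with divisor $Z-G$ and $f_Z(Q)=1$.

Expand $f_Z$ in a local parameter at $Q$. The coefficients of orders $1,\ldots,a+b-1$ jointly take at most $r^{a+b-1}$ values. Let $\mathcal Z$ be a largest family of sets for which these coefficients agree. It has the required size. Fix $f=f_{Z_0}$ for some $Z_0\in\mathcal Z$, so that
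\begin{equation}\label{cong}
f_Z-f\in L\bigl(G-(a+b)Q\bigr)\qquad\text{for all }Z\in\mathcal Z .
\end{equation}

Define
\[
V:=L\bigl((b+g-1)Q\bigr),\qquad U:=L\bigl(G+(g-1-a)Q\bigr),\qquad W:=U+fV .
\]
The two divisors have degrees $b+g-1$ and $k-b+g-1$, both at least $2g-1$. So $\dim V=b$ and $\dim U=k-b$ by $(g1)$. Since $a\geq g$, every function in $U$ vanishes at $Q$. A non-zero function in $V$ has no poles away from $Q$, so it cannot vanish at $Q$. As $f(Q)=1$, it follows that $U\cap fV=\{0\}$ and $\dim W=k$.

Let $\mathcal C_0:=\ev(W)\subseteq\mathbb F_r^n$. We have $W\subseteq L(G+(b+g-1)Q)$, and this divisor has degree $k+a+g-1<n$. By $(g2)$, the map $\ev$ is injective on $W$ and $\mathcal C_0$ has minimum distance at least $n-k+1-(a+g)$. Since $\mathcal C_0\supseteq\ev(U)$, fact $(g2)$ also shows that the dual distance is at least
\[
(k-b+g-1)-2g+2=k+1-(b+g).
\]

If $Z\in\mathcal Z$ and $v\in V$, then $(f_Z-f)v\in U$ by~(\ref{cong}). Hence $f_ZV\subseteq W$. The $b$-dimensional space $\ev(f_ZV)$ vanishes on $Z$, so $Z$ has corank at least $b$. Also $1\in V$, and the word $\ev(f_Z)$ has zero set exactly $Z$. So $Z$ is closed by $(f1)$.

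Finally let $\mathcal C$ be the $\mathbb F_q$-span of $\mathcal C_0$. Extending scalars changes the rank of no set of columns, so it preserves both minimum distances, all coranks and all closed sets. Lemma~\ref{lem_spec}$(i)$ now gives~(\ref{con}).\done

When $r\geq n$ we may take $F=\mathbb F_r(x)$, for which $g=0$ and $h=1$. We call this the \emph{rational case} of Lemma~\ref{lem_con}.

\subsection*{Proof of Theorem~\ref{thm_all}}
Write $x=\frac nq\leq\frac12$. In part $(i)$ we have $q\alpha\beta\leq\frac12$. Since $\alpha\geq\frac1n$, this gives $\beta\leq\frac x2$. For $j\geq2$, estimate~(\ref{upper}) yields
\[
\frac{A_w}{\nu_w}\leq1+\beta^{j-1}\sum_{a\geq1}2^{-a}\leq1+\frac x2 .
\]
By~(\ref{lam}) we get $A_w/\lambda_w\leq(1+\frac x2)/(1-x)\leq1+3x$. In the other direction,
\[
\eta_j\leq\frac{n\alpha\beta}{1-\alpha\beta}\leq\frac{n}{2q-1}\leq x .
\]
So~(\ref{lower}) and~(\ref{lam}) give $A_w\geq(1-2x)\nu_w\geq(1-2x)\lambda_w$.

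In part $(ii)$, estimate~(\ref{ab_sigma}) gives $\eta_j\leq n\sigma^j/(1-\sigma^2)\leq\frac{4x}{3}$. Hence $A_w\geq(1-3x)\nu_w$ by~(\ref{lower}). The claim follows from~(\ref{lam}) if $3x\leq1$, and it is trivial otherwise.\done

\subsection*{Proof of Theorem~\ref{thm_exact}}
Here $\alpha,\beta=O(1/n)$ and $q=O(n^m)$, so the term with index $a$ in~(\ref{upper}) is $O(n^{(m-2)a-j+1})$. Since $m\geq2$ and $a\leq\min(s,t-j)$, every $\mathcal C\in\mathcal P(s,t)$ satisfies
\begin{equation}\label{up_fixed}
\frac{A_w}{\nu_w}\leq1+O\left(n^{E_j}\right).
\end{equation}
This is the upper bound in $(i)$.

For the lower bound, suppose first that $1-s\leq j\leq t-1$. Put $a=\min(s,t-j)$ and $b=a+j$, so that $1\leq a\leq s$ and $1\leq b\leq t$. The rational case of Lemma~\ref{lem_con} gives a code $\mathcal C_j\in\mathcal P(s,t)$ with
\[
\frac{A_w}{\nu_w}\geq\left(1-\frac nq\right)\frac{q^a}{r^{2a+j-1}}=(1-o(1))\,r^{E_j}.
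\]
If $j\leq0$, then $E_j\geq1$ and this suffices. If $j\geq1$, we also use a Reed--Solomon code, which has $A_w=(1-o(1))\nu_w$ by~(\ref{lam}). For $j\geq t$ we have $E_j\leq0$, and the Reed--Solomon code alone suffices. This proves $(i)$.

For $(ii)$, note that $\lambda_w\sim\nu_w$ by~(\ref{lam}), and first let $j\geq2$. Then $\eta_j=O(n^{1-j})=o(1)$. The inequality $E_j<0$ holds exactly when
\[
j-1>(m-2)s\quad\text{or}\quad(m-1)(j-1)>(m-2)(t-1),
\]
that is, exactly when $j\geq J$. So for $j\geq J$, estimates~(\ref{lower}) and~(\ref{up_fixed}) give $A_w\sim\lambda_w$ uniformly over $\mathcal P(s,t)$.

If $2\leq j<J$, then $E_j\geq0$. This forces $j\leq t-1$, so the code $\mathcal C_j$ is defined. We apply Lemma~\ref{lem_spec}$(i)$ to all its closed sets of size $n-w$. There are at least $(1-\eta_j)\binom nw$ of them, each has corank at least $j$, and those in $\mathcal Z$ have corank at least $a+j$. Therefore
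\[
\frac{A_w}{\nu_w}\geq\left(1-\frac nq\right)\left(1-\eta_j+\frac{q^a-1}{r^{2a+j-1}}\right)=(1-o(1))\left(1+r^{E_j}\right)\geq2-o(1).
\]

It remains to show that convergence fails at $j=1$. The rational case of Lemma~\ref{lem_con} with $a=b=1$ gives a code in $\mathcal P(1,1)\subseteq\mathcal P(s,t)$ with
\[
A_{n-k}\geq(1-o(1))\binom nk\frac qr .
\]
In this code every set of size $k-1$ has corank $1$, and a non-zero word has at most $k$ zeros. Counting pairs made of a non-zero word and a set of $k-1$ of its zeros gives
\[
A_{n-k+1}+kA_{n-k}=(q-1)\binom{n}{k-1}=\lambda_{n-k+1}.
\]
Since $k\binom nk=(n-k+1)\binom n{k-1}$ and $r\leq2n$, we conclude that $A_{n-k+1}\leq(1-\frac\epsilon2+o(1))\lambda_{n-k+1}$.\done

\subsection*{Proof of Theorem~\ref{thm_ex}}
For $(i)$, use the rational case of Lemma~\ref{lem_con} with $r=q$, $a=\lfloor n/\log q\rfloor$ and $b=a+j$. Both $a$ and $b$ are positive and at most $2n/\log q=o(n)$, so the lemma applies for large $n$. Since $\mathcal Z$ is non-empty, estimate~(\ref{con}) gives
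\[
A_w\geq\frac{q^{a+j}}2\geq\frac{e^nq^{j}}{2q}.
\]
On the other hand $\lambda_w\leq2^nq^j$ by~(\ref{lam}), and $(i)$ follows.

For $(ii)$ we use modular curves. If $\ell\neq p$ is prime, then $X_0(\ell)$ over $\mathbb F_{p^2}$ has genus at most $(\ell+1)/12$ and at least $(p-1)(\ell+1)/12$ rational points (Tsfasman et al.~\cite{tvz}; see also Tsfasman and Vl\u{a}du\c{t}~\cite{tv}, Chapter 4.1).

Let $y=12(n+1)/(p-1)$, and choose a prime $\ell\in(y,2y]$ by Bertrand's postulate. Since $(2n)^{1/6}\leq p\leq n^{1/3}$, we have $\ell>p$. Put $r=p^2$ and $M=\lceil n/p\rceil$. For large $n$, the function field of $X_0(\ell)$ over $\mathbb F_r$ has at least $n+1$ rational places and genus $g\leq3M$. By $(g3)$, its class number satisfies $h\leq(p+1)^{2g}\leq r^{6M}$.

Apply Lemma~\ref{lem_con} with $a=8M$ and $b=8M+j\leq9M$. Its hypotheses hold for large $n$, because $a,b\geq g$ and
\[
a+g\leq b+g\leq12M\leq\frac{13n}{p}=o(n).
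\]
This also bounds the two defects. Since $q=r^3$ and $j\leq M$, estimates~(\ref{lam}) and~(\ref{con}) give
\[
\frac{A_w}{\lambda_w}\geq\frac12\cdot\frac{r^{3a}}{r^{6M}\,r^{2a+j-1}}=\frac12\,r^{2M-j+1}\geq r^{M}\geq q^{n/(3p)},
\]
as required.\done

\subsection*{Proof of Theorem~\ref{thm_info}}
For $(i)$ we may assume $k+i\leq n$, since $T\leq n$. The event $T>k+i$ says that the first $k+i$ coordinates form a set of type $(b+i,b)$ with $b\geq1$. By Lemma~\ref{lem_type} and~(\ref{ab_sigma}),
\[
\mathbb P(T>k+i)\leq\sum_{b\geq1}\alpha^{b+i}\beta^{b-1}\leq\frac{\sigma^{i+1}}{1-\sigma^2}.
\]
Summing over $i\geq0$ gives $\mathbb ET-k\leq\frac{\sigma}{(1-\sigma)(1-\sigma^2)}\leq\frac{\sigma}{(1-\sigma)^2}$.

For $(ii)$, use the rational case of Lemma~\ref{lem_con} with $r=q$, $a=s$ and $b=t$. It gives a code in $\mathcal P(s,t)$ and a set $Z$ of rank at most $k-t$ whose complement has size $w=n-k+t-s$. A set of rank $k$ must contain at least $t$ elements of this complement. In a uniformly random order, the expected position of the $t$-th of these $w$ elements is $t(n+1)/(w+1)$. Hence
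\[
\mathbb ET-k\geq\frac{t(n+1)-k(w+1)}{w+1}=\frac{(\sigma-1)k(n-k)+t-k}{w+1}.
\]
If the numerator is non-negative, we may replace $w+1$ by $n+1$. If it is negative, the resulting inequality still holds, because $T\geq k$. Since $k-t<n+1$, the claim follows.\done

\begin{thebibliography}{18}

\bibitem{macw} MacWilliams, F. J., Sloane, N. J. A.: The Theory of Error-Correcting Codes. North-Holland, (1977).

\bibitem{gan} Ganesan, G.: Approximate MDS Property of Linear Codes. arXiv:2108.07651, (2021).

\bibitem{dod} Dodunekov, S., Landgev, I.: On Near-MDS Codes. Journal of Geometry, vol. 54, pp. 30--43, (1995).

\bibitem{fal} Faldum, A., Willems, W.: Codes of Small Defect. Designs, Codes and Cryptography, vol. 10, pp. 341--350, (1997).

\bibitem{men} Meneghetti, A., Pellegrini, M., Sala, M.: A Formula on the Weight Distribution of Linear Codes with Applications to AMDS Codes. arXiv:2003.14063, (2020).

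\bibitem{kat} Katsman, G. L., Tsfasman, M. A.: Spectra of Algebraic-Geometric Codes. Problems of Information Transmission, vol. 23, pp. 262--275, (1987).

\bibitem{duu} Duursma, I.: Weight Distributions of Geometric Goppa Codes. Transactions of the American Mathematical Society, vol. 351, pp. 3609--3639, (1999).

\bibitem{ash} Ashikhmin, A., Barg, A., Litsyn, S.: Estimates of the Distance Distribution of Codes and Designs. IEEE Transactions on Information Theory, vol. 47, pp. 1050--1061, (2001).

\bibitem{tvz} Tsfasman, M. A., Vl\u{a}du\c{t}, S. G., Zink, T.: Modular Curves, Shimura Curves, and Goppa Codes, Better than Varshamov--Gilbert Bound. Mathematische Nachrichten, vol. 109, pp. 21--28, (1982).

\bibitem{til} Tillich, J.-P., Z\'emor, G.: Discrete Isoperimetric Inequalities and the Probability of a Decoding Error. Combinatorics, Probability and Computing, vol. 9, pp. 465--479, (2000).

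\bibitem{peng} Peng, F., Chen, H., Zhao, C.-A.: Algebraic Geometric Secret Sharing Schemes over Large Fields Are Asymptotically Threshold. Preprint, (2021).

\bibitem{gre} Greene, C.: Weight Enumeration and the Geometry of Linear Codes. Studies in Applied Mathematics, vol. 55, pp. 119--128, (1976).

\bibitem{did} Didier, F.: A New Upper Bound on the Block Error Probability After Decoding Over the Erasure Channel. IEEE Transactions on Information Theory, vol. 52, pp. 4496--4503, (2006).

\bibitem{gra} Graham, R. L., Sloane, N. J. A.: Lower Bounds for Constant Weight Codes. IEEE Transactions on Information Theory, vol. 26, pp. 37--43, (1980).

\bibitem{jus} Justesen, J., H{\o}holdt, T.: Bounds on List Decoding of MDS Codes. IEEE Transactions on Information Theory, vol. 47, pp. 1604--1609, (2001).

\bibitem{xin} Xing, C., Ling, J.: A Construction of Binary Constant-Weight Codes from Algebraic Curves over Finite Fields. IEEE Transactions on Information Theory, vol. 51, pp. 3674--3678, (2005).

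\bibitem{sti} Stichtenoth, H.: Algebraic Function Fields and Codes. Second edition, Springer, (2009).

\bibitem{tv} Tsfasman, M. A., Vl\u{a}du\c{t}, S. G.: Algebraic-Geometric Codes. Kluwer, (1991).

\end{thebibliography}
\end{document}
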